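# Sharp Regret with Near-Optimal Burn-in for Single-Agent and Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free reinforcement learning (RL) and federated RL (FRL) in episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$, where $M$ agents take $T$ steps each on average. Zhang, Zheng and Xue obtained regret $O(\sqrt{MH^2SAT}\log(MSAT/p))$ with probability $1-p$, after a burn-in of $\tilde O(MSAH^{10})$ steps. We obtain regret $O(\sqrt{MH^2SAT\log(S/p)})$ after a burn-in of $\tilde O(MSAH^2)$ steps, with memory linear in $S$ and $O(H^2SA\log T)$ policy switches. For one agent, this burn-in is within logarithmic factors of the point where the minimax rate becomes nontrivial. We also prove that, for $H\gtrsim\log S$, no algorithm can improve our leading term by more than a factor of order $(\log\log S)^{1/4}$. If the initial states are chosen obliviously, our expected regret is $O(\sqrt{MH^2SAT})$ after the same burn-in.

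## 1 Introduction

In online RL, an agent improves its policy while interacting with an unknown Markov decision process (MDP). In tabular episodic MDPs with step-dependent transitions, every algorithm has regret $\Omega(\sqrt{H^2SAT})$ on some instance [7, 12]. Model-free algorithms aim for this rate with memory linear in $S$. Three further quantities distinguish them: the logarithmic factor in the leading term, the number of steps before that term dominates (the burn-in cost), and the number of policy switches.

Let $\iota$ denote a logarithm of $MSAT/p$. UCB-Advantage [22] was the first model-free method to reach the rate up to logarithms, with a burn-in superlinear in $S$ and $A$. Li et al. [16] lowered the burn-in to $\tilde O(SAH^{10})$. Zhang, Zheng and Xue [20], whose work is our starting point, removed a logarithm, made the switching cost logarithmic, and allowed $M$ agents. Their main theorem gives regret
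$$O\big(\sqrt{MH^2SAT\iota^2}+H^6SA\iota^2+MH^5SA\iota^2\big).$$

Model-based methods have gone further in two separate directions. Zhang et al. [21] removed the burn-in but kept several logarithms. Zamir et al. [19] removed the logarithms from the expected regret under i.i.d. initial states, with burn-in $\tilde O(S^3AH^4)$. This leads to our first question.

> *Can a model-free algorithm with few policy switches have both a sharp leading term and a near-optimal burn-in?*

In [20], an adversary selects the initial states, and the lower bound of [7] does not use this power. So we also ask:

> *How large must the logarithmic factor be when the initial states are adversarial?*

**Summary of Our Contributions.** We introduce **FedQ-Sketch** and its single-agent case **Q-Sketch**.

(i) **Algorithm Design.** The algorithm compresses the whole history of its value estimates into a small sketch, from which every state-action pair draws its own reference functions.

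(ii) **Regret and Burn-in.** The regret is $O(\sqrt{MH^2SAT\log(S/p)}+MH^2SA\iota^{11})$. For oblivious initial states, $\log(S/p)$ improves to $\log(1/p)$, and to a constant in expectation.

(iii) **Switching and Communication Costs.** The switching cost improves on [20] by a factor of $H$. The communication cost is linear in both $M$ and $S$.

(iv) **Lower Bounds.** A factor $\log(1/p)+\log S/\sqrt{\log\log S}$ under the square root is necessary against an adaptive adversary.

**Table 1: Single-agent algorithms.** The log factor multiplies $H^2SAT$ under the square root. Burn-in costs omit logarithms.

| Algorithm | Model-free | Log factor | Burn-in |
|---|---|---|---|
| UCB-Advantage [22] | yes | $\iota$ | $S^6A^4H^{28}$ |
| Q-EarlySettled-Advantage [16] | yes | $\iota^4$ | $SAH^{10}$ |
| Q-EarlySettled-LowCost [20] | yes | $\iota^2$ | $SAH^{10}$ |
| Modified MVP [21] | no | $\iota^5$ | none |
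| MORE-UCBVI [19] (i.i.d., in expectation) | no | $1$ | $S^3AH^4$ |
| **Q-Sketch** (adaptive) | yes | $\log(S/p)$ | $SAH^2$ |
| **Q-Sketch** (oblivious, in expectation) | yes | $1$ | $SAH^2$ |

**Table 2: Federated algorithms with adversarial initial states.**

| Algorithm | Log factor | Burn-in | Scalars sent |
|---|---|---|---|
| FedQ-EarlySettled-LowCost [20] | $\iota^2$ | $MSAH^{10}$ | $M^2H^4S^2A\log T$ |
| **FedQ-Sketch** | $\log(S/p)$ | $MSAH^2$ | $MHSA(H+\iota)\log T$ |

## 2 Background and Problem Formulation

### 2.1 Preliminaries

We write $x=(s,a,h)$ for a state-action-step triple. It has a deterministic reward $r(x)\in[0,1]$ and a next-state distribution $P_x$. A function $F=(F_h)_{h\le H+1}$ on states always has $F_{H+1}=0$. We write $P_xF$ and $\mathbb V_x(F)$ for the mean and variance of $F_{h+1}(s')$ when $s'\sim P_x$.

The value of a policy $\pi$ is $V^\pi$. The optimal values satisfy $Q^\star(x)=r(x)+P_xV^\star$ and $V_h^\star(s)=\max_aQ^\star(s,a,h)$. Put $\sigma_x^2=\mathbb V_x(V^\star)$ and $y_+=\max\{y,0\}$. The symbols $O$, $\lesssim$ and $C$ involve only absolute constants.

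### 2.2 The Federated Reinforcement Learning Framework

Time passes in slots. In each slot, a nonempty set of agents, which may depend on earlier episodes, play one episode each. Between slots, each agent may exchange messages with a server. We number the episodes $k=1,\dots,K$ by slot and then by agent. The learner knows $K$, and $T=HK/M$. If episode $k$ starts at $s_1^k$ and uses the policy $\pi^k$, then
$$\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$

The initial states are **adaptive** if an adversary who knows the MDP chooses $s_1^k$ after seeing the earlier episodes. They are **oblivious** if the whole sequence is drawn, from any distribution, before learning begins.

The switching cost is the number of $k$ with $\pi^{k+1}\neq\pi^k$. Communication and memory are counted in scalars.

## 3 Algorithm Design

### 3.1 Algorithm Details

Fix $p\in(0,1/2]$ and let $\iota=\log(8SAHK/p)$. There are two tunings.

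- **Adaptive:** $\ell=\log(2S/p)$, and $W$ is the least power of two that is at least $48H$.
- **Oblivious:** $\ell=\log(2/p)$, and $W$ is the least power of two that is at least $48H\iota^2$.

Let $c_1,c_2$ be sufficiently large absolute constants, and set
$$\lambda=\sqrt{\frac{SA\ell}{HK}},\qquad d=\lceil\log_2K\rceil,\qquad G=\lceil c_1\iota\rceil,\qquad \beta=\frac{H}{M\iota^6},\qquad b(v,n)=\Big(\frac{v\ell^3}{\lambda^2n^3}\Big)^{1/4}.$$

**Stages, Windows and Rounds.** The visits to each $x$, pooled over agents, are cut into stages $j=0,1,\dots$. Let $n_j=2^jM$ and $w_j=\max\{M,n_j/W\}$. Stage $j$ consists of $n_j/w_j$ windows. Within a window, an agent sends the label $x$ to the server after every $w_j/M$ of its own visits. The window closes after the first slot by which $M$ labels have arrived.

Before that slot there are at most $(M-1)w_j/M+(w_j-M)$ visits, and the slot adds at most $M$. Hence a closed window has between $w_j$ and $2w_j$ visits. A completed stage has between $n_j$ and $2n_j$ visits, and between $n_j-M$ and $2n_j$ visits precede stage $j$.

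A round ends whenever a window closes. Rounds are numbered $t=0,1,\dots$, so $t<2^d$. In round $t$, all agents use the same greedy policy for a table $Q^t$. We set $V_h^t(s)=\max_aQ^t(s,a,h)$ and start from $Q^0(s,a,h)=H-h+1$. The tables never increase.

**Snapshots and Sketch.** For $0\le i\le d$, let $t_i=2^i\lfloor t/2^i\rfloor$. Each agent keeps the snapshots $V^{t_0},\dots,V^{t_d}$. Define
$$\Delta_i^t=V^{t_{i+1}}-V^{t_i}\ge0,\qquad \tilde V^t=V^0-\sum_{i<d}(\Delta_i^t-\beta)_+=V^t+\sum_{i<d}\min\{\Delta_i^t,\beta\}.\tag{1}$$
Each nonzero entry of $(\Delta_i^t-\beta)_+$ is stored permanently under the key $(i,t_i)$. An agent can therefore evaluate $\tilde V^\tau$ for every past round $\tau$.

**References.** For $j\ge2$, draw $G$ independent uniform visits from stage $j-2$ of $x$. Agents do this by reservoir sampling, and the server selects among their samples in proportion to their counts. If a drawn visit occurred in round $\tau$, then $f=\tilde V^\tau$ is a *reference* for stage $j$. The visits of stage $j-1$ give the empirical mean $\hat Pf$ and the empirical variance $\hat v_f$ of $f(s')$. The server then broadcasts
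$$u_f=\hat Pf+b(\hat v_f,n_j)+c_2H\iota/n_j.\tag{2}$$

**Counters.** A *counter* for a function $\Delta\ge0$ receives $\Delta(s')$ at one agent's visits to $x$. It cuts its inputs into batches of $G$ groups, with group sizes $g=1,2,4,\dots$ in successive batches. Its output $L(\Delta)$ is the smallest group sum in the last completed batch, divided by $g+1$. Until a batch is completed, $L(\Delta)=0$. A counter uses constant memory.

In stage $j\ge2$ of $x$, call a level $i\le d$ *admissible* if round $t_i$ belongs to this stage. Level $0$ is always admissible. Each agent runs a counter for every $\Delta_i^t$. It also runs one for $f-V^{t_i}\geq 0$, for every reference $f$ and every admissible $i$. Counters at level $i$ restart whenever $t_i$ or the stage of $x$ changes.

**Algorithm 1 (each agent).** On visiting $x$ in round $t$:

1. Feed the next state to the counters and reference statistics of $x$.
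2. In stages $0$ and $1$, set $y=H$. In later stages, set
$$y=\min_{f,\ i\text{ admissible}}\Big\{u_f-L(f-V^{t_i})-\sum_{i'<i}L(\Delta_{i'}^t)\Big\}.\tag{3}$$
3. Add the *target* $y$ to the local sum for the window, and send a label if one is due.

**Algorithm 2 (server).** When a window of $x$ closes:

1. Collect the reward and the local sums and counts, and form the mean target $\bar y$.
2. Broadcast $Q(x)\leftarrow\max\{0,\min\{Q(x),r(x)+\bar y\}\}$.
3. If a stage has ended, broadcast the next values (2) and the newly drawn reference rounds.

### 3.2 Intuition behind the Algorithm Design

**A Bonus without a Union Bound.** Only the noise of $V^\star$ contributes to the leading term. The bonus $b$ need not cover this noise at every triple. It suffices that the shortfall is small on average along an optimal policy.

**Dyadic Tracking.** A window holds about a $1/H$ fraction of the data, which is too little to estimate $f-V^t$ accurately. In (3), each increment $\Delta_i^t$ is estimated over its own lifetime. The counters remain valid under small changes of the transition law, and this slack pays for the noise of $f-V^\star$.

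**Soft Thresholding.** An adversary can open different parts of the MDP at different times, so different triples need references from different rounds. Storing rounded old values would add variance of order $\beta^2$ at every step. The error in (1) is a sum of clipped value differences, and each of these has total variance $O(\beta H)$ over a whole episode.

## 4 Theoretical Guarantees

### 4.1 Worst-Case Guarantees of Q-Sketch

**Theorem 4.1.** Let $M=1$. Use the adaptive tuning for adaptive initial states, or the oblivious tuning for oblivious ones. With probability at least $1-p$, and also in expectation,
$$\mathrm{Regret}(T)\le O\big(\sqrt{H^2SAT\ell}+H^2SA\iota^{11}\big).$$

The first term dominates once $T\ge SAH^2\iota^{22}$. For $T\le SAH^2$, the rate $\sqrt{H^2SAT}$ is no better than the trivial bound $T$. With $p=1/2$, the leading term of the expected regret is $\sqrt{H^2SAT\log(4S)}$ in the adaptive case and $\sqrt{H^2SAT}$ in the oblivious case.

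**Theorem 4.2.** Q-Sketch has switching cost $O\big(WHSA\log(2+T/(HSA))\big)$ and memory $O(SAH\iota^2+SH\iota^7)$.

The adaptive tuning has $W=O(H)$, so it makes $O(H^2SA\log T)$ switches.

### 4.2 Worst-Case Guarantees of FedQ-Sketch

**Theorem 4.3.** For every $M$, with the tuning chosen as in Theorem 4.1, with probability at least $1-p$ and also in expectation,
$$\mathrm{Regret}(T)\le O\big(\sqrt{MH^2SAT\ell}+MH^2SA\iota^{11}\big).$$

**Theorem 4.4.** FedQ-Sketch uses $O\big(WHSA\log(2+T/(HSA))\big)$ rounds. It sends $O\big(MHSA(W+\iota)\log(2+T/(HSA))\big)$ scalars, labels included. Each machine stores $O(SAH\iota^2+MSH\iota^7)$ scalars.

If every label is counted as a round, as the termination signals of [20] are, the adaptive tuning uses $O(MH^2SA\log T)$ rounds. The bound in [20] is $O(MH^3SA\log T)$.

### 4.3 Lower Bounds

**Theorem 4.5.** There are absolute constants $c,p_0,S_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $H\ge8\log_2S$, $p\le p_0$ and $K\ge SAH\log(S/p)$. Consider any algorithm, with no limit on memory or communication.

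(a) On some MDP with a fixed initial state, with probability greater than $p$,
$$\mathrm{Regret}(T)\ge c\sqrt{MH^2SAT\log(1/p)}.$$

(b) On some MDP with adaptive initial states, with probability greater than $p_0$,
$$\mathrm{Regret}(T)\ge c\,\frac{\sqrt{MH^2SAT\log S}}{(\log\log S)^{1/4}}.$$

In this range of parameters, our oblivious leading term is optimal up to a constant. The adaptive one is optimal up to a constant when $p\le1/S$, and up to $O((\log\log S)^{1/4})$ in general.

## 5 Conclusion

One model-free algorithm combines a sharp leading term, burn-in $\tilde O(MSAH^2)$, and low switching and communication costs.

Some gaps remain. The factor $(\log\log S)^{1/4}$ is unresolved. Our memory exceeds that of [20] by logarithmic factors and by the term $MSH\iota^7$. We have not optimized the powers of $\iota$, so the additive term of [20] can be smaller when $H$ is small. We do not prove gap-dependent bounds.

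---

**Organization of the appendix.** Appendix A discusses earlier work. Appendices B–E develop the tools. Appendices F, G and H prove the regret bounds, the cost bounds and the lower bounds.

## A Related Work

**Worst-Case Regret.** Total-variance arguments for regret go back to [2], and optimistic Q-learning to [12]. Giving up optimism to remove logarithms is the idea behind MOSS [1]. Zamir et al. [19] made this idea variance-aware and averaged the shortfall over an optimal policy, and we follow them on both points. Our bonus is the geometric mean of a Bernstein bonus and the $1/n$ bonus of Lee and Oh [15]. Lemma E.2 is a form of their quasi-optimism argument.

**Variance Reduction.** The reference-advantage decomposition comes from [22] and is used in [16, 20, 23]. Ménard et al. [18] correct stale targets using a stored value function for every triple. Sums of estimated value differences appear in [13], and random snapshots in [14]. We borrow dyadic partial sums from continual counting [9], soft thresholding from [8], and the minimum of sample means from [10].

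**Low Switching and Communication Costs.** Lazy updates were developed in [3, 22] and extended to FRL in [20, 23]. Our labels implement the standard distributed counter [6].

**Lower Bounds.** We use the waiting states and trees of [7]. Theorem 4.5(a) is a standard argument in the style of [11], included for completeness. Chen [5] shows by a different mechanism that an unbounded extra factor is necessary in horizon-free RL.

## B General Theorems

**Theorem B.1** (Bernstein's inequality [4], in maximal form). Let $X_i\le R$ be i.i.d. with mean zero and variance $v$. For $y>0$, with probability at least $1-e^{-y}$,
$$\max_{m\le n}\sum_{i\le m}X_i\le\sqrt{2nvy}+Ry.$$

**Theorem B.2** ([17, Theorem 10]). Let $\hat v$ be the empirical variance of $n$ i.i.d. variables in $[0,H]$ with variance $v$. For $y\ge1$, with probability at least $1-2e^{-y}$, we have $|\sqrt{\hat v}-\sqrt v|\le CH\sqrt{y/n}$.

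**Theorem B.3** ([10, Theorem 1]). If $X_1,\dots,X_g\ge0$ are i.i.d. with mean $\mu$, then $\Pr(\sum_iX_i\le(g+1)\mu)\ge1/13$.

**Theorem B.4** (multiplicative Chernoff bound). Let $X_k\in[0,R]$ be adapted, with conditional means $m_k$. Each of the following holds with probability at least $1-e^{-y}$:
$$\sum_kX_k\le2\sum_km_k+2Ry,\qquad \sum_km_k\le2\sum_kX_k+2Ry.$$

## C Key Lemmas

For a convex $\phi\ge0$ with $\phi(0)=0$, define the Jensen gap $J_x^\phi(F)=P_x\phi(F)-\phi(P_xF)\ge0$. For $\phi(y)=y^2$, this is the variance.

**Lemma C.1.** Let $(x_h)$ be a trajectory of any policy from any starting state and step, and let $\theta\le H+1$ be a stopping time. Then
$$\mathbb E\sum_{h\ge\theta}J_{x_h}^\phi(F)\le\mathbb E\sum_{h>\theta}\big[\phi(F_h(s_h))-\phi(P_{x_h}F)\big].$$
In particular, $\mathbb E\sum_h\sigma_{x_h}^2\le2H^2$.

*Proof.* Replace $P_{x_h}\phi(F)$ by $\phi(F_{h+1}(s_{h+1}))$ inside the expectation, shift the index, and drop $-\phi(P_{x_\theta}F)$. For $F=V^\star$ and $\phi(y)=y^2$, each bracket is at most $2H(V_h^\star(s_h)-P_{x_h}V^\star)$. These terms telescope in expectation. ∎

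A *ramp of height $\alpha$* is a function $\psi(y)=\min\{(y-y_0)_+,\alpha\}$ with $y_0\ge0$. Its *potential* is $\phi(y)=\alpha^{-1}\int_0^y\psi$.

**Lemma C.2.** The potential is convex, nondecreasing, $1$-Lipschitz, and superadditive on $[0,\infty)$. Moreover, $\psi^2\le2\alpha\phi$ and $\mathbb V_x(\psi(F))\le2\alpha J_x^\phi(F)$.

*Proof.* The first claims hold because $\phi(0)=0$ and $\phi'$ is nondecreasing with values in $[0,1]$. Since $\phi'$ is also $1/\alpha$-Lipschitz,
$$\phi(y)\ge\phi(z)+\phi'(z)(y-z)+\frac{(\psi(y)-\psi(z))^2}{2\alpha}.$$
Take $z=0$ for the first inequality. Take $z=P_xF$ and average for the second. ∎

We draw in advance an i.i.d. sequence of next states for each $x$, and let the $m$-th visit use the $m$-th entry. Let $\Sigma_{x,m}$ be the sum of $V^\star(s')-P_xV^\star$ over the first $m$ entries. For $j\le d+1$, let $Y_{x,j}$ be the least $y\ge0$ such that
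$$\max_{m\le2n_j}|\Sigma_{x,m}|\le2\sigma_x\sqrt{n_jy}+Hy.$$
Theorem B.1 gives $\Pr(Y_{x,j}>y)\le2e^{-y}$. Define
$$e_{x,j}=\sigma_x\sqrt{Y_{x,j}/n_j},\qquad Z_x=\max_j\big(8e_{x,j}-\tfrac12b(\sigma_x^2,n_j)\big)_+.$$
We write $\|X\|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$, and note that $1\le\ell\le\iota$.

**Lemma C.3.** There are variables $\xi_x\ge1$, determined by the pre-drawn states, such that $\|\xi_x^3\|_\ell\lesssim1$ and:

(a) $Z_x\lesssim\lambda\sigma_x^2\min\{\xi_x^3,\ \max_jY_{x,j}^{3/2}\}$;

(b) $\sum_{i\le j}n_i\big(e_{x,i}+b(\sigma_x^2,n_i)\big)\lesssim\lambda\sigma_x^2n_j+\xi_x^3\ell/\lambda$ for every $j$.

*Proof.* Drop the subscript $x$. The case $\sigma=0$ is trivial. Otherwise put
$$z_j=\lambda^2\sigma^2n_j/\ell,\qquad \omega_j=\max\{z_j,1/z_j\}^{1/4},\qquad \xi=\max\Big\{1,\max_j\frac{Y_j}{\ell\omega_j}\Big\}.$$
Since $z_j$ doubles with $j$, for $y\ge1$ we have $\Pr(\xi>y)\le4\sum_{i\ge0}e^{-y\ell2^{i/4}}\le Ce^{-y\ell}$. Integration gives $\mathbb E\xi^{3\ell}\le1+C\,27^\ell$.

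Direct substitution gives
$$b(\sigma^2,n_j)=\lambda\sigma^2z_j^{-3/4},\qquad e_j=\lambda\sigma^2z_j^{-1/2}\sqrt{Y_j/\ell}\le\lambda\sigma^2\sqrt\xi\max\{z_j^{-5/8},z_j^{-3/8}\}.$$
By Young's inequality, $uz^{-5/8}-\frac12z^{-3/4}\lesssim u^6$ and $uz^{-1/2}-\frac12z^{-3/4}\lesssim u^3$ for all $u,z>0$. Also $z^{-3/8}\le1$ for $z\ge1$. This proves (a).

The sum in (b) is bounded by geometric series. It is therefore at most $C(\ell/\lambda)\sqrt\xi\,(z_j^{1/4}+z_j^{5/8})\lesssim(\ell/\lambda)(z_j+\xi^3)$. ∎

## D Probability Events

In Appendices D–F we assume $K\ge\max\{G,MSAH\iota^{11}\}$. Otherwise the trivial bound $HK$ proves Theorem 4.3.

Let $t(k)$ be the round of episode $k$, and let $x_h^k$ be its triple at step $h$. Let $\mathbb E_k$ denote expectation over a fresh trajectory of $\pi^k$ from $s_1^k$, with all tables held fixed. Let $\mu^k(x)$ be the probability that this trajectory visits $x$. Define
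$$\rho^k(x)=\big(Q^{t(k)}(x)-r(x)-P_xV^{t(k)}\big)_+,\qquad \mathcal R_k=\mathbb E_k\sum_h\rho^k(x_h),\qquad \mathcal R=\sum_k\mathcal R_k.$$
Because $\pi^k$ is greedy, the Bellman equation gives
$$\big(V_h^{t(k)}-V_h^{\pi^k}\big)(s)\le\mathbb E_{\pi^k}\Big[\sum_{h'\ge h}\rho^k(x_{h'})\,\Big|\,s_h=s\Big].\tag{4}$$

For a reference $f$ of stage $j$ of $x$, put
$$v_f=\mathbb V_x(f-V^\star),\qquad \eta_f=\sqrt{v_f\iota/n_j}+H\iota/n_j.$$
Let $c_0$ be the absolute constant fixed in Lemma E.1. Define a tilted law by
$$P_f(s')=P_x(s')\Big[1-\vartheta\big((f-V^\star)(s')-P_x(f-V^\star)\big)\Big],\qquad \vartheta=\min\Big\{c_0\sqrt{\frac{\iota}{n_jv_f}},\frac1{2H}\Big\}.$$
This is a probability distribution. Write $\chi_f=\chi^2(P_f\|P_x)$. Considering the two cases in the minimum, we get
$$\chi_f=\vartheta^2v_f\le\frac{c_0^2\iota}{n_j},\qquad (P_x-P_f)(f-V^\star)=\vartheta v_f\ge c_0\sqrt{\frac{v_f\iota}{n_j}}-\frac{2c_0^2H\iota}{n_j}.\tag{5}$$

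**Lemma D.1.** With probability at least $1-e^{-\iota}$, all of the following hold.

(a) Every $Y_{x,j}\le C\iota$. Every reference of a stage $j$ that is reached satisfies
$$|\hat Pf-P_xf|\le8e_{x,j}+C\eta_f,\qquad |\sqrt{\hat v_f}-\sigma_x|\sqrt{\iota/n_j}\le C\eta_f.$$
Here $C$ does not depend on $c_0,c_1,c_2$.

(b) After $m\ge1$ inputs, every counter satisfies $L(\Delta)\le P_f\Delta$ for all references $f$ of its stage, and
$$P_x\Delta-L(\Delta)\lesssim\iota\sqrt{\mathbb V_x(\Delta)/m}+\iota^2P_x\Delta/m.$$

(c) The least $v_f$ among the references of stage $j$, denoted $v_{x,j}$, is at most twice the average of $\mathbb V_x(\tilde V^{t(k)}-V^\star)$ over the visits of stage $j-2$.

(d) The number of visits to $x$ in any interval of episodes is at most $2\sum_k\mu^k(x)+C\iota$, where the sum is over that interval.

(e) We have $\mathcal R\le2\sum_{k,h}\rho^k(x_h^k)+CH^2\iota$, as well as
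$$\sum_{k,h}P_{x_h^k}(V^{t(k)}-V^{\pi^k})_+\le2H\mathcal R+CH^2\iota,$$
$$\sum_{k,h}\mathbb V_{x_h^k}(\tilde V^{t(k)}-V^\star)\le2\sum_k\mathbb E_k\sum_h\mathbb V_{x_h}(\tilde V^{t(k)}-V^\star)+CH^3\iota.$$

*Proof.* Since $G,M\le K$, each part needs a union bound over $e^{O(\iota)}$ events, with an absolute constant in the exponent.

(a) Stage $j-1$ has at least $n_j/2$ visits, all among the first $2n_j$. Hence $|(\hat P-P_x)V^\star|\le8e_{x,j}+4HY_{x,j}/n_j$. The reference is fixed before these visits. Apply Theorem B.1 to $\pm(f-V^\star)$ and Theorem B.2 to $f$, for every sample size up to $K$. Finally, use $|\sqrt{\mathbb V_x(f)}-\sigma_x|\le\sqrt{v_f}$.

(b) When a counter starts, $\Delta$ and all the laws $P_f$ are determined, and its future next states are i.i.d. from $P_x$. Only batches with $g\le2n_j/G$ can be completed. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the laws of one group under $P_x$ and $P_f$ differ in total variation by at most
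$$\sqrt{g\chi_f/2}\le c_0\sqrt{\iota/G}\le1/26,$$
provided $c_1$ is large. Apply Theorem B.3 under $P_f$. It follows that, under $P_x$, a group sum is at most $(g+1)P_f\Delta$ with probability at least $1/26$. So a batch gives $L(\Delta)>P_f\Delta$ with probability at most $(25/26)^G$.

For the other direction, $P_x\Delta-\Delta(s')\le P_x\Delta$. By Theorem B.1, every group sum is at least $gP_x\Delta-C\sqrt{g\mathbb V_x(\Delta)\iota}-C\iota P_x\Delta$. The last completed batch has $g>m/(4G)$, which gives the claim. If no batch is complete, then $m<G$ and the claim is trivial.

(c) The draws do not affect play during stage $j-2$, so they are independent and uniform given that play. By Markov's inequality, all of them fail with probability at most $2^{-G}$.

Parts (d) and (e) follow from Theorem B.4, using (4) for the second bound in (e). ∎

From now on, we work on this event.

## E Key Properties of the Estimated Value Functions

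Write $D^t=V^t-V^\star$. Let $V^{\rm end}$ be the table of the last round, and put $U=(V^\star-V^{\rm end})_+$. Then $D^t\ge-U$ for every $t$.

**Lemma E.1.** For every round $t$, triple $x$ and function $F\le D^t$,
$$Q^t(x)-Q^\star(x)\ge P_xF-\frac{\mathbb V_x(F)}{8H}-Z_x.$$

*Proof.* We first claim that, for an absolute constant $c_0$,
$$\hat Pf+b(\hat v_f,n_j)\ge P_xf-Z_x-c_0\eta_f.$$
If $\sqrt{\hat v_f}\ge\sigma_x/4$, then $b(\hat v_f,n_j)\ge\frac12b(\sigma_x^2,n_j)$, and the claim follows from Lemma D.1(a). Otherwise the same lemma gives $e_{x,j}\lesssim\sigma_x\sqrt{\iota/n_j}\lesssim\eta_f$, and the claim follows again.

Take $c_2\ge c_0+4c_0^2$. By (2) and (5),
$$u_f\ge P_xV^\star+P_f(f-V^\star)-Z_x+2H\chi_f.$$
In a round $\tau\le t$, the counter outputs subtracted in (3) add up to at most $P_f(f-V^\tau)$. Moreover, $D^\tau\ge F$, and Cauchy–Schwarz gives
$$P_fF\ge P_xF-\sqrt{\chi_f\mathbb V_x(F)}\ge P_xF-\frac{\mathbb V_x(F)}{8H}-2H\chi_f.$$
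Hence every target (3) up to round $t$ is at least $P_xV^\star+P_xF-\mathbb V_x(F)/(8H)-Z_x$. The same holds for the target $H$ and for $Q^0(x)-r(x)$. Averaging, taking minima and clipping at zero preserve the bound. ∎

Lemmas C.1, C.3(a) and D.1(a) show that, for every policy and starting point,
$$\mathbb E\sum_hZ_{x_h}\le\bar Z:=C\lambda H^2\iota^{3/2}.$$
Our assumption on $K$ gives $\bar Z\lesssim H$.

**Lemma E.2.** Let $\pi^\star$ be an optimal deterministic policy. Then
$$U_h(s)\le2\,\mathbb E_{\pi^\star}\Big[\sum_{h'\ge h}Z_{x_{h'}}\,\Big|\,s_h=s\Big]\le2\bar Z.$$

*Proof.* Apply Lemma E.1 with $F=-U$ at $x=(s,\pi_h^\star(s),h)$. This gives
$$U_h(s)-P_xU\le\mathbb V_x(U)/(8H)+Z_x.$$
Let $v$ and $z$ be the expected sums of $\mathbb V_x(U)$ and $Z_x$ along $\pi^\star$ from $(s,h)$. Lemma C.1 gives $v\le2H(v/(8H)+z)$, so $v\le8Hz/3$. Summing the displayed inequality gives $U_h(s)\le v/(8H)+z\le2z$. ∎

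By (4), the regret $\mathrm{reg}_k$ of episode $k$ satisfies
$$\mathrm{reg}_k\le\mathcal R_k+U_1(s_1^k)\le\mathcal R_k+2\bar Z.\tag{6}$$

The next lemma concerns a fresh trajectory. The round $t$ may therefore lie before or after episode $k$.

**Lemma E.3.** Fix $k$ and a stopping time $\theta$, and read terms at $\theta=H+1$ as zero. Let
$$\mathcal D^t=\mathbb E_k\sum_{h>\theta}|D_h^t(s_h)-P_{x_h}D^t|.$$

(a) For all rounds $t,t'$ and every ramp potential $\phi$,
$$\mathbb E_k\sum_{h\ge\theta}\mathbb V_{x_h}(D^t)\le2H\mathcal D^t,\qquad \mathbb E_k\sum_{h\ge\theta}J_{x_h}^\phi(V^t-V^{t'})\le\mathcal D^t+\mathcal D^{t'}.$$

(b) $\mathcal D^t\le2\mathbb E_k[P_{x_\theta}D^t]+4\,\mathrm{reg}_k+4\bar Z\lesssim H$.

(c) $\mathbb E_k[P_{x_\theta}D^{t(k)}]\le\mathcal R_k$.

*Proof.* Part (a) follows from Lemma C.1, because $|D^t|\le H$ and $\phi$ is $1$-Lipschitz.

For (b), Lemma E.1 gives
$$D_h^t(s)-P_xD^t\ge-\big(V_h^\star(s)-Q^\star(x)\big)-Z_x-\mathbb V_x(D^t)/(8H).$$
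The expected sum of the left side over $h>\theta$ is $\mathbb E_k[P_{x_\theta}D^t]$. The expected sum of the gaps $V^\star-Q^\star$ over the episode is $\mathrm{reg}_k$. Using $|y|=y+2(-y)_+$ and part (a), we get
$$\mathcal D^t\le\mathbb E_k[P_{x_\theta}D^t]+2\,\mathrm{reg}_k+2\bar Z+\mathcal D^t/2.$$

Part (c) follows from $V^\star\ge V^{\pi^k}$ and (4). ∎

Define
$$\Psi=\sqrt{H^3SAK\ell}=\lambda H^2K=\frac{SAH\ell}{\lambda},\qquad \Lambda=MH^2SA,\qquad \Xi=\mathcal R+K\bar Z+\Lambda\iota^2.$$

**Lemma E.4.** Summing over the stages $j\ge2$ that are reached,
$$\mathcal V:=\sum_{x,j}n_jv_{x,j}\lesssim H\Xi+\frac{H^2K}{M\iota^4}.$$

*Proof.* By (1),
$$\mathbb V_x(\tilde V^t-V^\star)\le2\mathbb V_x(D^t)+2d\sum_{i<d}\mathbb V_x(\min\{\Delta_i^t,\beta\}).$$
Take $t=t(k)$ and $\theta=1$. By Lemma E.3 and (6), the first term has expected sum $O(H(\mathcal R_k+\bar Z))$ over the episode. By Lemmas C.2 and E.3(a, b), each clipped increment has expected total variance $O(\beta H)$.

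Stage $j-2$ has at least $n_j/4$ visits. Lemma D.1(c, e) therefore gives $\mathcal V\lesssim H\Xi+\iota^2\beta HK$. ∎

We next identify the intervals on which the counters are accurate. A *dyadic interval* is a set of played rounds of the form $[m2^i,(m+1)2^i)$. Let $\gamma_x^t=P_xD^t+3\bar Z$. This quantity is nonincreasing in $t$ and lies in $[\bar Z,H+3\bar Z]$.

Call a dyadic interval *calm for $x$* if both the stage of $x$ and $\lfloor\log_2\gamma_x^t\rfloor$ are constant on it. The maximal calm intervals are the *blocks of $x$*, and they partition the rounds. The two quantities change $O(\iota)$ times, so each $x$ has $O(\iota^2)$ blocks.

For a dyadic interval $I$, let $a_I$ be its first round and $N_I(x)$ its number of visits to $x$. Put
$$\Gamma_I=V^{a_I}-V^{a_I+|I|-1},\qquad \Delta_I=V^{a_I}-V^{a_I+|I|/2},$$
with $\Delta_I=0$ if $|I|=1$. Then $0\le\Delta_I\le\Gamma_I$. The functions $\Gamma_I$ for disjoint intervals add up to at most $H$.

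**Lemma E.5.** For every ramp potential $\phi$,
$$\sum_x\sum_{I\text{ block of }x}N_I(x)\mathbb V_x(D^{a_I})\lesssim\iota H\Xi,$$
$$\sum_x\sum_{I\text{ calm for }x}N_I(x)\big[J_x^\phi(\Delta_I)+J_x^\phi(\Gamma_I)\big]\lesssim\iota\Xi.$$

*Proof.* Fix $I$ and an episode $k$ played in $I$. Let $\theta$ be the first step at which $I$ is calm for $x_h$, or $H+1$ if there is none. For every $t\in I$, calmness gives $P_{x_\theta}D^t\le2P_{x_\theta}D^{t(k)}+3\bar Z$. Lemma E.3(b, c) and (6) then give $\mathcal D^t\lesssim\mathcal R_k+\bar Z$. By Lemma E.3(a),
$$\sum_{x:\ I\text{ calm for }x}\mu^k(x)\Big[\frac{\mathbb V_x(D^{a_I})}{H}+J_x^\phi(\Delta_I)+J_x^\phi(\Gamma_I)\Big]\lesssim\mathcal R_k+\bar Z.$$
Sum over $k$ and over the at most $d+1$ intervals that contain $t(k)$. Then apply Lemma D.1(d).

The additive term in that lemma contributes $O(\iota^3H^3SA)$ to the first sum, since each triple has $O(\iota^2)$ blocks. It contributes $O(\iota^2H^2SA)$ to the second, since each Jensen gap is at most $P_x\Gamma_I$. ∎

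## F Proof of the Worst-Case Regret (Theorems 4.1 and 4.3)

### F.1 Main Argument

Consider a visit to $x$ in round $t$ and stage $j\ge2$. Let $f$ be a reference attaining $v_{x,j}$, and let the block of $x$ containing $t$ have length $2^i$. Level $i$ is admissible, so (3) gives
$$y-P_xV^t\le(u_f-P_xf)+\big[P_x(f-V^{t_i})-L(f-V^{t_i})\big]+\sum_{i'<i}\big[P_x\Delta_{i'}^t-L(\Delta_{i'}^t)\big].$$
Let $R_1,R_2,R_3$ be the sums, over all such visits, of the positive parts of these three terms. Section F.2 proves
$$R_1+R_2+R_3\lesssim\Psi+\frac\ell\lambda\sum_x\xi_x^3+\iota^{9/2}\sqrt{\Lambda\Xi}.\tag{7}$$

**Lemma F.1.** $\mathcal R\lesssim R_1+R_2+R_3+\frac KW\sum_h\|U_h\|_\infty+\Lambda\iota$.

*Proof.* Fix $x$ and number its windows consecutively. Let window $i$ have $m_i$ visits, and let $\bar w_i$ be the value $w_j$ of its stage. Let $g_i=P_x(V^t-V^{\rm end})$ at the round $t$ in which it opens, with $g_i=0$ if it never opens. For opened windows, Section 3.1 gives
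$$m_i\le2\bar w_i,\qquad m_{i+1}\le4\bar w_i,\qquad \bar w_i\le M+\frac1W\sum_{i'<i}m_{i'}.$$

At a visit in window $i+1$, the residual $\rho^k(x)$ is at most $g_i-g_{i+2}$ plus the average of $(y-P_xV^t)_+$ over window $i$. Since $m_{i+1}\le4m_i$, these averages contribute at most $4(R_1+R_2+R_3)+C\Lambda$ over all triples. The term $C\Lambda$ covers stages $0$ and $1$, including the first window.

For the remaining part, summation by parts gives
$$\sum_im_{i+1}(g_i-g_{i+2})\le6\sum_i\bar w_i(g_i-g_{i+1})\le6MH+\frac6W\sum_im_ig_{i+1}.$$
At each visit in window $i$, we have $g_{i+1}\le P_x(V^{t(k)}-V^{\pi^k})_++\|U_{h+1}\|_\infty$. Sum over $x$ and apply Lemma D.1(e). This gives the claimed bound with an extra term $(24H/W)\mathcal R\le\mathcal R/2$, which we absorb. ∎

We have $K\bar Z\lesssim\Psi\iota^{3/2}$. Combining (6), (7) and Lemma F.1 with the AM–GM inequality gives
$$\mathrm{Regret}(T)\lesssim\Psi+\Lambda\iota^{11}+\frac\ell\lambda\sum_x\xi_x^3+\sum_kU_1(s_1^k)+\frac KW\sum_h\|U_h\|_\infty.\tag{8}$$

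It remains to bound the last three terms. Define
$$\zeta_h(s)=\lambda\,\mathbb E_{\pi^\star}\Big[\sum_{h'\ge h}\sigma_{x_{h'}}^2\xi_{x_{h'}}^3\,\Big|\,s_h=s\Big].$$
Lemmas C.3 and E.2 give $U\lesssim\zeta$. The following moments are taken over the whole probability space. By Minkowski's inequality and Lemmas C.1 and C.3,
$$\|\zeta_h(s)\|_\ell\lesssim\lambda H^2,\qquad \Big\|\frac\ell\lambda\sum_x\xi_x^3\Big\|_\ell\lesssim\Psi.$$

- **Adaptive tuning.** Since $S^{1/\ell}\le e$, we have $\|\max_s\zeta_h(s)\|_\ell\lesssim\lambda H^2$. As $W\ge H$, this controls the last two terms of (8).
- **Oblivious tuning.** The initial states are independent of the $\xi_x$, so $\|\sum_k\zeta_1(s_1^k)\|_\ell\lesssim\Psi$. The last term of (8) is at most $2KH\bar Z/W\lesssim\Psi$.

In both cases, $\mathrm{Regret}(T)\lesssim\Psi+\Lambda\iota^{11}+X$ on the event of Lemma D.1, for a variable $X\ge0$ with $\|X\|_\ell\lesssim\Psi$. Markov's inequality gives $\Pr(X>e\|X\|_\ell)\le e^{-\ell}\le p/2$. Since also $e^{-\iota}\le p/2$, the high-probability bound follows.

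The bound in expectation follows from $\mathbb EX\lesssim\Psi$ and $HKe^{-\iota}\le1$. Finally, $\Psi=\sqrt{MH^2SAT\ell}$. ∎

### F.2 Upper Bounds on $R_1$, $R_2$, $R_3$

**Bound on $R_1$.** Note that $b(v,n)^2=\sqrt{v\ell/n}\cdot\ell/(\lambda n)$. Lemma D.1(a) and AM–GM give
$$u_f-P_xf\lesssim e_{x,j}+b(\sigma_x^2,n_j)+\iota\eta_f+\frac{\ell}{\iota\lambda n_j}.$$
Let $N(x)$ be the total number of visits to $x$. Each triple reaches $O(\iota)$ stages, and a reached stage $j\ge2$ has $n_j\le2N(x)$. Lemmas C.1 and D.1(d) give $\sum_xN(x)\sigma_x^2\lesssim H^2K$. By Lemma C.3(b) and Cauchy–Schwarz,
$$R_1\lesssim\Psi+\frac\ell\lambda\sum_x\xi_x^3+\iota^2\sqrt{SAH\mathcal V}+\Lambda\iota^3.$$
By Lemma E.4, the third term is $O(\Psi+\iota^2\sqrt{\Lambda\Xi})$.

**Bound on $R_2$.** Suppose the agents' counters for a function $\Delta$ receive $N$ inputs in total. By Lemma D.1(b), the positive parts of their errors add up to at most
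$$C\iota\sqrt{MN\mathbb V_x(\Delta)}+CM\iota^3P_x\Delta.\tag{9}$$
In a block $I$, the counter for $f-V^{a_I}$ does not restart, and $\mathbb V_x(f-V^{a_I})\le2v_{x,j}+2\mathbb V_x(D^{a_I})$. There are $O(\iota^2SAH)$ blocks in total. By (9), Cauchy–Schwarz, and Lemmas E.4 and E.5,
$$R_2\lesssim\iota^2\sqrt{MSAH(\mathcal V+\iota H\Xi)}+\Lambda\iota^5\lesssim\Psi+\iota^{5/2}\sqrt{\Lambda\Xi}+\Lambda\iota^5.$$

**Bound on $R_3$.** Each nonzero increment in $R_3$ equals $\Delta_I$ for a calm interval $I$, and its counter runs through the second half of $I$. By (9),
$$R_3\lesssim\iota\sqrt M\sum_x\sum_{I\text{ calm for }x}\sqrt{N_I(x)\mathbb V_x(\Delta_I)}+\Lambda\iota^4.\tag{10}$$
For $\alpha\in\{H/2,\dots,H/2^d\}$, let $\psi_\alpha(y)=\min\{(y-\alpha)_+,\alpha\}$. On $[0,H]$,
$$y=\min\{y,H/2^d\}+\sum_\alpha\psi_\alpha(y).$$
Standard deviation is subadditive, so we can treat these summands separately. The first contributes $O(\iota H^2)$ to the double sum in (10), because $\sum_{x,I}N_I(x)\le(d+1)HK$.

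Fix $\alpha$, and let $\phi$ be the potential of $\psi_\alpha$. Call a calm interval *heavy* if $P_x\Gamma_I>\alpha$, and *light* otherwise. Each $x$ has $O(\iota H/\alpha)$ heavy intervals. A maximal light interval is either a block or a half of a heavy interval, so each $x$ has $O(\iota^2H/\alpha)$ of them.

For a heavy interval, use $\mathbb V_x(\psi_\alpha(\Delta_I))\le2\alpha J_x^\phi(\Delta_I)$.

For a maximal light interval $I'$, we have $\phi(P_x\Gamma_{I'})=0$. Summing over its dyadic subintervals of any one length, Lemma C.2 gives
$$\sum_IP_x\psi_\alpha(\Delta_I)^2\le2\alpha P_x\sum_I\phi(\Delta_I)\le2\alpha P_x\phi(\Gamma_{I'})=2\alpha J_x^\phi(\Gamma_{I'}).$$
By Cauchy–Schwarz, all subintervals of $I'$ together contribute at most $d\sqrt{2\alpha N_{I'}(x)J_x^\phi(\Gamma_{I'})}$.

Now apply Cauchy–Schwarz over the heavy and maximal light intervals of all triples. By Lemma E.5, the scale $\alpha$ contributes at most
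$$C\iota\sqrt{\alpha\cdot SAH\cdot\iota^2H/\alpha}\,\sqrt{\iota\Xi}=C\iota^{5/2}\sqrt{H^2SA\,\Xi}.$$
There are $d$ scales, so (10) gives $R_3\lesssim\iota^{9/2}\sqrt{\Lambda\Xi}$. Since $\Xi\ge\Lambda\iota^2$, the three bounds together prove (7). ∎

## G Proof of the Switching, Communication and Memory Costs (Theorems 4.2 and 4.4)

Stage $j$ of $x$ opens only after $(2^j-1)M$ visits. By concavity of the logarithm, the total number of stages is at most
$$\sum_x\Big[1+\log_2\Big(1+\frac{N(x)}M\Big)\Big]\le SAH\Big[1+\log_2\Big(1+\frac{T}{HSA}\Big)\Big].$$
A stage has at most $W$ windows, and the round and the policy change only when a window closes. This bounds the number of rounds and switches.

A window requires at most $2M$ labels and $O(M)$ other scalars. A stage requires a further $O(MG)$ scalars for its references. This bounds the communication.

Each triple has $O(dG)$ counters and $O(G)$ reference statistics, and the snapshots take $O(dSH)$ scalars. For a fixed state, step and level, the distinct increments in (1) add up to at most $H$. At most $H/\beta$ of them exceed $\beta$. The sketch therefore has $O(dSH\cdot H/\beta)=O(MSH\iota^7)$ entries. ∎

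## H Proof of the Lower Bounds (Theorem 4.5)

It suffices to consider one learner playing $K$ episodes. The notation in this appendix is local. Let
$$q=\big\lceil\sqrt{\log_2\log_2S}\,\big\rceil,\qquad J=\Big\lfloor\frac{\log_2S}{20q}\Big\rfloor,\qquad R=2^{q+2},\qquad B=R^J\le S^{0.15}.$$

### H.1 The MDPs and Part (a)

There are two absorbing states, *win* and *lose*. The only reward is $1$ per step in *win*, at steps $h>H/2$.

There are $B$ *cells*. Each has a waiting state, where the learner may stay or enter a complete binary tree with $2^\kappa$ leaves. Here $\kappa$ is the largest integer with $B2^{\kappa+1}\le S/2$. An *arm* is a choice of a leaf, an action, and a step in $(H/4,H/2]$. Pulling an arm leads to *win* with probability $1/2$, unless specified otherwise, and to *lose* with the remaining probability. At other steps, leaves lead to *lose*. Each cell has $L$ arms, and $N=BL$ satisfies $SAH\lesssim N\le SAH$.

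A *gate* is a complete binary tree with one leaf per cell. Each leaf leads either to its cell's waiting state, in which case that cell is *open*, or to *lose*. There is room for $\lfloor S/(8B)\rfloor$ disjoint gates. Episodes start at the root of a gate. Since $H\ge8\log_2S$, every arm of an open cell can be reached. An episode pulls at most one arm, and a win pays $\lceil H/2\rceil$.

For part (a), use one gate with every cell open. Under $\Pr_0$, arm $1$ has success probability $1/2+\epsilon$. Some other arm has at most $K/(N-1)$ expected pulls. Under $\Pr_1$, raise that arm to $1/2+2\epsilon$.

Take $\epsilon=c'\sqrt{N\log(1/p)/K}$ with $c'$ small. Then $\mathrm{KL}(\Pr_0\|\Pr_1)\le\frac12\log(1/p)$. Let $F$ be the event that the played policies' probabilities of pulling arm $1$ add up to at most $K/2$. The Bretagnolle–Huber inequality gives, for $p<1/16$,
$$\Pr\nolimits_0(F)+\Pr\nolimits_1(F^c)\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12\sqrt p>2p.$$
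Each of the two events forces regret at least $K\epsilon H/4$ in its instance. ∎

### H.2 Part (b)

**The prior.** Let $n=\lfloor K/(JN)\rfloor\ge1$ and $\epsilon=c'/\sqrt n$, with $c'$ small. Independently, each cell has *type* $j\in\{1,\dots,J\}$ with probability $(2/R)^j/20$, and is *plain* otherwise. A typed cell has one uniformly chosen *special* arm, with success probability $1/2+\epsilon$. All typed cells start *alive*.

**The adversary.** Every arm $a$ has a score $w_a$, initially $1$. A pull multiplies the score by $1+2\epsilon$ after a win and by $1-2\epsilon$ after a loss. In phase $j=1,\dots,J$, the cells are split into consecutive groups of size $R^j$, and the adversary takes three steps.

1. Replace every score by $\min\{w_a,2^{-j}\}$. Independently, each live cell stays alive with probability equal to the ratio of its special arm's new score to its old score. The cells still alive are the *survivors* of phase $j$.
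2. In each group, keep alive only the first survivor of type $j$ and the first $q$ survivors of type greater than $j$.
3. Present the groups in turn, each for $R^jLn$ episodes. Use a gate whose open cells are exactly the plain and live cells of the group.

This takes $JNn\in[K/2,K]$ episodes. Any remaining episodes repeat the last gate.

**The gates fit in a fixed MDP.** Given the types, build a gate for each phase $j$, each group, and each set of at most $q+1$ cells of type at least $j$ in that group. A group has at most $2^j$ such cells in expectation. By independence, it needs at most $\sum_{i\le q+1}2^{ji}/i!\le eB$ gates in expectation. There are at most $B$ groups over all phases, and $B^3\le S^{0.45}$. So the gates fit with probability $1-o(1)$ as $S\to\infty$.

Place the gates in uniformly random distinct positions. Each presentation uses a different gate, and no gate can be reached from another. The learner therefore sees each presentation at a uniformly random unused position, independent of everything else. We analyze this equivalent game, which is also defined when the gates do not fit.

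**Survivors are rare.** Condition on the types and special arms, and fix $i$ typed cells. The product of $\mathbf 1\{\text{alive}\}/w_a$ over their special arms is a nonnegative supermartingale. Indeed, pulls and step 1 preserve its conditional mean, and step 2 can only lower it. Hence all $i$ cells are survivors of phase $j$ with probability at most $2^{-ji}$. Averaging over the prior, a fixed group of phase $j$ satisfies
$$\Pr(\text{some survivor of type}\ge j)\le\frac1{15},$$
$$\Pr(\text{at least }q\text{ survivors of type}>j)\le(2/R)^q\le2^{-q^2}\le\frac1{20J}.$$

**Most arms remain plausible.** Let $F_{a,j}$ be the event that all of the following hold.

(i) The cell of $a$ is plain.

(ii) Its group in phase $j$ has no survivor of type at least $j$. For each $i<j$, its group in phase $i$ has fewer than $q$ survivors of type greater than $i$.

(iii) At the end of phase $j$, $w_a\ge2^{-j-1}$.

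(iv) Arm $a$ is pulled at most $R^jLn/2$ times in phase $j$.

Conditions (i) and (ii) fail with total probability at most $1/20+1/15+1/20$. Condition (iv) fails for at most one arm per group, which is at most a $1/20$ fraction of the arms.

For (iii), let $X_j$ be the negative part of the change in $\log_2w_a$ caused by pulls in phase $j$. Let $y_j=-j-\log_2w_a\ge0$ just after step 1. Then $y_1=0$ and $y_{j+1}\le(y_j+X_j-1)_+$. Condition (iii) can fail only if $y_j+X_j>1$. Summing the recursion shows that this happens in at most $\sum_jX_j$ phases.

For a plain cell, each pull changes $\log_2w_a$ by an increment whose mean and variance are $O(\epsilon^2)$. If $m_{a,j}$ is the expected number of pulls of $a$ in phase $j$, then
$$\mathbb E[X_j\mathbf 1\{\text{plain}\}]\lesssim\epsilon^2m_{a,j}+\epsilon\sqrt{m_{a,j}}.$$
The average of $m_{a,j}$ over the arms is at most $n$. For small $c'$, the left side therefore averages at most $1/20$. We conclude that
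$$\sum_{a,j}\Pr(F_{a,j})\ge JN/2.\tag{11}$$

**Change of measure.** Take an outcome in $F_{a,j}$, consisting of the types, special arms, survival decisions and play up to the end of phase $j$. Modify it by giving the cell of $a$ type $j$ and special arm $a$, and by letting it pass step 1 in phases $1,\dots,j$.

By (ii), this cell stays alive and no other cell is affected, so the learner sees the same gates. The modification is injective. The score $w_a$ is exactly the product of the likelihood ratios of the pulls of $a$ and its survival probabilities. The probability of the outcome is therefore multiplied by at least
$$\frac{(2/R)^j}{20L}\,w_a\ge\frac1{40R^jL}.$$

In the modified outcome, $a$ is the only special arm available during its group's presentation in phase $j$. By (iv), the learner misses it in at least $R^jLn/2$ episodes. These events are disjoint for different arms of the same group. By (11), the expected number of episodes in which a special arm is available but none is pulled is at least
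$$\sum_{a,j}\frac{\Pr(F_{a,j})}{40R^jL}\cdot\frac{R^jLn}{2}\ge\frac{JNn}{160}\ge\frac K{320}.$$

The expected regret is thus at least $K\epsilon H/640$, while the regret never exceeds $K\epsilon H$. Hence the regret is at least $K\epsilon H/1280$ with probability at least $1/1280$.

For large $S$, we discard the $o(1)$ probability that the gates do not fit, and fix one of the remaining MDPs by averaging. Finally,
$$K\epsilon H\gtrsim H\sqrt{KJN}\gtrsim\frac{\sqrt{H^3SAK\log S}}{(\log\log S)^{1/4}},$$
and $HK=MT$. ∎
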